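# Gain Margins of Score-Based Feedback for Nonholonomic and Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based feedback steers a control system to a target set by reversing a diffusion. We ask how far the applied input may differ from the commanded score before the target is missed. For controllable driftless systems of any step, on closed manifolds and on Lie groups of polynomial growth, every strongly monotone Lipschitz actuator is tolerated. Almost every initial state reaches the support of an arbitrary compactly supported target measure at the prescribed time, with integrable control. Monotonicity is necessary: every smooth Lipschitz non-monotone actuator, however close to the identity, fails for some target on an open set of initial states. For linear time-invariant (LTI) systems of controllability index $n$, a sector condition is also needed, and the critical sector constant is exactly $1-1/n^2$. In both classes we obtain the optimal arrival exponent.

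## I. Introduction

A feedback law has to survive errors in the actuators. The linear quadratic regulator tolerates input nonlinearities strictly inside the sector $(1/2,\infty)$ [2], [3], and nonlinear optimal regulators have similar margins [4]. The proofs use the value function as a Lyapunov function.

Elamvazhuthi, Gadginmath and Pasqualetti [1] introduced a feedback that is justified differently. Their Algorithm 2 diffuses the target measure through the control channels and feeds back the *nonholonomic score* of the resulting density in reversed time. The state reaches the target because its density retraces the diffusion exactly. An arbitrarily small gain error destroys this identity, and that error multiplies a signal which can be unbounded near the terminal time. This paper asks when the target set is reached nevertheless.

### A. Contribution

1. **Driftless systems.** Every strongly monotone Lipschitz actuator is tolerated, including time- and state-dependent ones (Theorem III.3). In particular, each input channel has gain margin $(0,\infty)$.
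2. **Necessity of monotonicity.** Every non-monotone static actuator fails for some target, already for $\dot x=u$ (Theorem III.4). Score feedback therefore has no sector margin in the classical sense.
3. **LTI systems.** The critical sector constant for monotone actuators is $1-1/n^2$ (Theorems III.5 and III.6). We also characterize the constant gain matrices tolerated by each of the two classes (Corollary III.7).

*Comparison with prior work on score-based steering.* The guarantees in [1] concern the exact score, and the related constructions [5], [6] keep noise in the reverse process. The closest result we know is due to Liu and Zuazua [7, Theorem 3.7]. For $\dot x=u$ with the exact score, they prove that almost every trajectory converges to the support. Like them, we use entropy and finiteness of the mean length, but our relative entropy may grow like a negative power of the remaining time. Cao, Wu and Chandramoorthy [8] prove convergence to the support for Euclidean guided flows, with convex components and guidance strength at least one. A cancellation of Laplacians like the one we use appears for rescaled scores in [9].

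*Related work on heat kernels.* The driftless proof needs asymptotic versions of Hamilton's Riemannian estimates [10]. Neel and Sacchelli [11] study logarithmic derivatives of sub-Riemannian heat kernels away from abnormal minimizers. Baudoin and Yang [12] prove scalar Li–Yau and logarithmic gradient bounds in every step, with unspecified constants. The gain margin depends on an exact leading constant and on a matrix inequality, so we prove the estimates we need. The proof adapts a binomial splitting in the style of ratio limit theorems [13], and Margulis's argument for nilpotent groups [14].

## II. Problem setting and preliminary notions

Consider the smooth system
$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i$$
on a manifold $M$ with volume $dx$ and distance $\rho$. One of the following assumptions is always in force.

**Assumption II.1 (Controllable driftless system).** We have $g_0=0$, the fields $g_1,\dots,g_m$ are bracket generating, and $\rho$ is their Carnot–Carathéodory distance. Either $M$ is a connected compact manifold without boundary, with a smooth positive volume, or $M$ is a connected Lie group of polynomial growth, with Haar measure and left-invariant $g_i$.

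**Assumption II.2 (Controllable LTI system).** We have $\dot x=Ax+Bu$ on Euclidean $\mathbb R^d$, with $(A,B)$ controllable. The controllability index $n$ is the least integer for which $[B,AB,\dots,A^{n-1}B]$ has rank $d$. Stability of $A$ is not required.

Let $Y_i$ be differentiation along $g_i$, and set
$$\nabla_c w=(Y_iw)_{i=1}^m,\qquad \nabla_c^2w=(Y_iY_jw)_{i,j=1}^m,\qquad L=\sum_{i=1}^m\big(Y_i^2+(\operatorname{div}g_i)Y_i\big).$$
The matrix $\nabla_c^2w$ need not be symmetric. We write $\mathcal P$ for the cone of symmetric positive semidefinite matrices.

The target is any probability measure $\mu$ with compact support $S$. The forward density solves
$$\partial_tp=Lp+\operatorname{div}(pg_0),\qquad p_t(x)=\int k_t(x,y)\,\mu(dy),\tag{1}$$
where $k_t>0$ is the fundamental solution. Spatial derivatives of $k$ act on $x$. In the driftless case, taking $dx$ to be the noise distribution of [1] recovers the forward operator and the feedback used there.

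Fix a horizon $T>0$. Throughout, **$t$ is the time remaining**. Thus $x_T$ is the initial state, and a dot means $-d/dt$. The closed loop is
$$\dot x_t=g_0(x_t)+\sum_i g_i(x_t)u_{t,i},\qquad u_t=\phi(t,x_t,\xi_t),\qquad \xi_t=\nabla_c\log p_t(x_t).\tag{2}$$
The map $\phi$ models the actuator. The nominal feedback is $\phi=\xi$.

**Definition II.3 (Monotone actuator).** A smooth map $\phi:(0,T]\times M\times\mathbb R^m\to\mathbb R^m$ is a *monotone actuator with sector constant* $\sigma\in(0,1]$ if, for some $\kappa,C>0$:

- **(A1)** $v^\top (D_\xi\phi)v\ge\kappa|v|^2$ for all $v$, and $\|D_\xi\phi\|\le C$.
- **(A2)** $|\phi(t,x,0)|\le Ct^{-1/2}$, and $|Y_i\phi|\le C(t^{-1}+t^{-1/2}|\xi|)$ for $1\le i\le m$, at fixed $\xi$.
- **(A3)** $\xi\cdot\phi\ge\sigma|\xi|^2-C/t$.

Conditions (A1) and (A2) imply (A3) for every $\sigma<\kappa$. No constant is assumed small. For example, an inexact score $\phi=\xi+E(t,x)$ with $|E|\le Ct^{-1/2}$ and $|\nabla_cE|\le C/t$ qualifies for every $\sigma<1$.

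**Definition II.4 (Target set control).** The closed loop *reaches $S$ with exponent* $\gamma_*>0$ if its solutions exist on $(0,T]$ and, for almost every $x_T$, the limit $x_0=\lim_{t\to0}x_t$ exists, lies in $S$, and satisfies
$$\rho(x_t,x_0)+\int_0^t|u_\tau|\,d\tau=O(t^\gamma)\qquad\text{for every }\gamma<\gamma_*.$$

A null set has to be excluded. For $\dot x=u$ and $\mu=\frac12(\delta_{-1}+\delta_1)$, the nominal feedback leaves the origin fixed.

**Problem II.5 (Actuator margin).** For which $\phi$ does (2) reach $S$ for every target $\mu$?

## III. Analysis

The analysis has three steps, and the proofs are in the Appendix.

1. **Step 1: Entropy criterion.** We reduce Problem II.5 to estimates on $k$ that involve one constant $\Lambda$.
2. **Step 2: Kernel estimates.** We show that $\Lambda=1$ for driftless systems and $\Lambda=n^2$ for LTI systems.
3. **Step 3: Sharpness.** We construct actuators that fail beyond the resulting thresholds.

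### A. A criterion for target set control

The function $-\log p_t$ need not decrease along (2), because a trajectory can linger far from $S$ where the score is small. In such regions $L\log p_t$ is large, and a monotone actuator makes the flow expand volume. The next result balances these two effects.

**Proposition III.1 (Entropy criterion).** *Let $\Lambda\ge1$ and $N\ge0$. Suppose that $q=q_t(x,y)\ge0$ satisfies, for $x\in M$ and $y\in S$:*

- **(K0)** *$q\ge c\rho(x,y)^2/t-C$ with $c>0$. On each compact subinterval of $(0,T]$, also $|\nabla_c\log k|\le C'(1+\rho(x,y))$.*

*Suppose that for every $\eta\in(0,1)$ there are $C_\eta,t_\eta>0$ such that, for $t\le t_\eta$:*

- **(K1)** $k\le C_\eta t^{-N}e^{-(1-\eta)q}$.
- **(K2)** $tLk/k\le(\Lambda+\eta)q+C_\eta$.
- **(K3)** $t\operatorname{dist}(\nabla_c^2\log k,\mathcal P)\le\eta q+C_\eta$.

*Then, for every monotone actuator with $\sigma>1-1/\Lambda$, the closed loop reaches $S$ with exponent $\frac12\big(1-\Lambda(1-\sigma)\big)$.*

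### B. Driftless systems

**Proposition III.2 (Kernel estimates).** *Under Assumption II.1, conditions (K0)–(K3) hold with $q=\rho(x,y)^2/4t$ and $\Lambda=1$.*

No condition on the step or on abnormal minimizers is imposed. The two propositions give the first main result.

**Theorem III.3 (Margin of driftless systems).** *Under Assumption II.1, for every target $\mu$ and every monotone actuator, the closed loop reaches $S$ with exponent $\sigma/2$.*

The exponent is optimal: $\dot x=u$, $\mu=\delta_0$ and $\phi=\sigma\xi$ give $x_t=(t/T)^{\sigma/2}x_T$. The next result shows that no sector condition can replace the slope condition (A1).

**Theorem III.4 (Monotonicity is necessary).** *Let $\phi:\mathbb R^m\to\mathbb R^m$ be smooth and globally Lipschitz, with $v^\top D\phi(\xi^*)v<0$ for some $v$ and $\xi^*$. For $\dot x=u$ on $\mathbb R^m$, there are a target $\mu$ and a nonempty open set of initial states on which $\liminf_{t\to0}\rho(x_t,S)\ge1$. If $m=1$, the set $S$ consists of two points.*

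### C. Linear time-invariant systems

For $\mu=\delta_0$, the score feedback is one half of the minimum-energy feedback to the origin. It thus sits at the edge of the classical sector $(1/2,\infty)$, which leaves no room for a loss of gain. Some room does exist, and it does not depend on the target.

**Theorem III.5 (Margin of LTI systems).** *Under Assumption II.2, for every target $\mu$ and every monotone actuator with $\sigma>1-1/n^2$, the closed loop reaches $S$ with exponent*
$$\gamma_*=\tfrac12\big(1-n^2(1-\sigma)\big).\tag{3}$$

**Theorem III.6 (Sharpness).** *Let $n\ge1$, $\sigma\in(0,1]$ and $\gamma>\gamma_*$, with $\gamma_*$ given by (3). Consider two independent chains of $n$ integrators, with $\mu=\delta_0$. There is a constant matrix $K$ with $K+K^\top\succeq2\sigma I$ such that $\phi=K\xi$ gives*
$$\limsup_{t\to0}t^{-\gamma}|x_t|>0\qquad\text{for almost every }x_T.$$
*If $\sigma<1-1/n^2$, one may take $\gamma<0$, and almost every trajectory is then unbounded.*

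**Corollary III.7 (Constant gains).** *Let $\phi=K\xi$ with $K\in\mathbb R^{m\times m}$.*

1. *Every target is reached for every system in Assumption II.1 if and only if $K+K^\top\succ0$.*
2. *Every target is reached for every system in Assumption II.2 if and only if $K+K^\top\succeq2I$.*

In the nominal case, $x_T\sim p_T$ implies $x_t\sim p_t$, so Theorem III.5 gives $x_0\sim\mu$. The LTI realization in [1], constructed there up to any time before the horizon, therefore extends to the horizon itself.

## IV. Examples

*1) Unicycle with wrong wheel radii.* The unicycle is left-invariant on $SE(2)$, which has polynomial growth. Take half the axle as the unit of length. If the wheel radii are $a$ and $b$ times their nominal values, then
$$K=\tfrac12\begin{pmatrix}a+b&a-b\\a-b&a+b\end{pmatrix}.$$
This matrix has eigenvalues $a$ and $b$. The target set is therefore reached for all $a,b>0$.

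*2) Five-dimensional chained system.* The fields $\partial_1+x_2\partial_3+x_3\partial_4+x_4\partial_5$ and $\partial_2$, simulated in [1], are left-invariant for a nilpotent group structure on $\mathbb R^5$. The target is still reached if the input is scaled by any positive factor and rotated by any angle smaller than $90^\circ$.

*3) Planar double integrator.* Here $n=2$, so every monotone actuator with $\sigma>3/4$ is tolerated. For $\mu=\delta_0$ and position $y\in\mathbb C$, a complex gain $K$ gives
$$\ddot y=-K(3y/t^2+2\dot y/t).$$
If $K=(3+\mathrm i)/5$, then $y=t^{1+\mathrm i}$ is a solution, and its speed does not tend to zero.

*4) A nearly perfect actuator that fails.* Let $0\le\chi\le1$ be smooth, supported in $[1,4]$ and equal to $1$ on $[2,3]$. For $0<\varepsilon<1/\pi$, put
$$\phi(\xi)=\xi+\varepsilon\chi(\xi)\sin(2\xi/\varepsilon).$$
Then $|\phi(\xi)-\xi|\le\varepsilon\min(1,|\xi|)$. Yet $\phi'$ takes the value $-1$, so Theorem III.4 applies.

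## V. Conclusion

Score feedback does not need exact time reversal to reach the target set. Strong monotonicity of the actuator suffices for driftless systems, and LTI systems need in addition a sector constant above $1-1/n^2$. These results concern the target set, and the terminal law will in general differ from $\mu$. We have not treated nonlinear drift, the reflecting boundaries used in [1], or the borderline cases $\kappa=0$ and $\sigma=1-1/n^2$ for general actuators.

## Appendix

### A. Classical heat kernel bounds

Assumption II.1 is in force in Appendices A and B. Write $V_t(y)$ for the volume of the ball of radius $\sqrt t$ about $y$, and $Y^\alpha$ for a word in $Y_1,\dots,Y_m$. Choose $r$ such that brackets of length at most $r$ span every tangent space. Let $\rho_R$ be a Riemannian distance, left-invariant in the group case.

We use the following known bounds, for $0<t\le4T$ and $\rho=\rho(x,y)$:
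$$V_{4t}\le CV_t,\qquad V_t\ge ct^N,\qquad \rho\le C\rho_R^{1/r}\ \text{ when }\rho_R\le1,\tag{4}$$
$$k_t\ge \frac{c\,e^{-C\rho^2/t}}{V_t(y)},\qquad |Y^\alpha k_t|\le \frac{C_\alpha e^{-c_\alpha\rho^2/t}}{t^{|\alpha|/2}V_t(y)},\tag{5}$$
$$k_t\le \frac{C_\eta\, e^{-(1-\eta)\rho^2/4t}}{V_t(y)}\qquad(0<\eta<1).\tag{6}$$
For (4), see [15], [17]. For (5), see [16] on compact manifolds and [17], [18] on groups. For (6), see [19], or [12, Theorem A(c) and Section 7]. The semigroup $P_t=e^{tL}$ satisfies $P_t1=1$. We put
$$F=F_t(x,y)=1+\rho(x,y)^2/t.$$

### B. Computations for the heat kernel

**Lemma A.1 (Approximate log-convexity in time).** *There are $c_1\in(0,1)$ and $C_1$ such that the following hold for $t\le2T$ and $0<\Delta\le c_1t/F$.*

1. $C_1^{-1}\le k_{t-\Delta}(x,y)/k_t(x,y)\le C_1$.
2. *On the integers $0\le i\le c_1t/\Delta$, the sequence $\log k_{t-i\Delta}(x,y)+C_1i^2\Delta/t$ is within $\log2$ of a convex sequence.*

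*Proof.* By (4) and (5), there are $R\ge2$ and $\delta\in(0,1)$ with $k_{Rh}\ge\delta k_h$ whenever $Rh\le4T$. Hence $Q=P_{Rh}-\delta P_h$ preserves positivity, commutes with $P_h$, and satisfies $Q1=1-\delta$.

Take $h=\Delta/(R-1)$, $l=\lfloor t/(2Rh)\rfloor$ and $w=k_{t-lRh}(\cdot,y)$. If $c_1\le\delta/32$, then
$$l\ge \frac{t}{8\Delta}\ge\frac F{8c_1},\qquad 1\le\frac{c_1t}{\Delta}\le\frac{\delta l}4.$$
For $0\le i\le l$, the binomial theorem gives
$$k_{t-i\Delta}(x,y)=P_h^i(\delta P_h+Q)^{l-i}w(x)=\sum_{j=0}^l b_j\,r_j(i),\tag{7}$$
where
$$b_j=\binom lj\delta^jP_h^jQ^{l-j}w(x)\ge0,\qquad r_j(i)=\prod_{a=0}^{i-1}\frac{j-a}{\delta(l-a)}.$$
The times $t-i\Delta$ and $t-lRh$ lie in $[t/2,t]$. By (4) and (5), the left side of (7) is therefore at least $e^{-C_0F}\|w\|_\infty$, with $C_0$ independent of $c_1$.

For $j<\delta l/2$ we have $0\le r_j(i)\le1$. By the Chernoff bound for a binomial variable, these terms contribute at most $e^{-\delta l/8}\|w\|_\infty$. For small $c_1$, this is at most half of (7).

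For $j\ge\delta l/2$ and $i\le\delta l/4$,
$$\frac{r_j(i+1)}{r_j(i)}=\frac{j-i}{\delta(l-i)}\in\Big[\frac14,\frac1\delta\Big].$$
This proves part 1. In the same range, the second difference of $\log r_j(i)$ is at least $-1/(j-i)\ge-32\Delta/(\delta t)$. Thus $r_j(i)e^{C_1i^2\Delta/t}$ is log-convex when $C_1\ge16/\delta$. Sums of log-convex sequences are log-convex, which proves part 2. ∎

**Lemma A.2 (Logarithmic derivatives).** *For $t\le T$ and every word $\alpha$,*
$$|Y^\alpha k_t|\le C_\alpha(F/t)^{|\alpha|/2}k_t.$$

The case $|\alpha|=1$ is in [12].

*Proof.* By (4) and (5), there is $R'\ge2$ with $|Y^\alpha k_h|\le Ch^{-|\alpha|/2}k_{R'h}$. Choose $h$ so that $(R'-1)h=\Delta:=c_1t/F_t$. The semigroup property gives $|Y^\alpha k_t|\le Ch^{-|\alpha|/2}k_{t+\Delta}$. Lemma A.1, applied at time $t+\Delta$, gives $k_{t+\Delta}\le C_1k_t$. ∎

**Lemma A.3 (Convex blow-up).** *Let $(t_\nu,x_\nu,y_\nu)$ satisfy $t_\nu\le T/2$ and $F_\nu\to\infty$, and set $\varepsilon_\nu^2=t_\nu/F_\nu$. There are a subsequence and a smooth convex function $\Psi(\tau,\zeta)$ on $\mathbb R\times\mathbb R^m$ such that, at these points,*
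$$\log\frac{k_{t_\nu+\varepsilon_\nu^2\tau}}{k_{t_\nu}}\to\Psi(\tau,0),\qquad \varepsilon_\nu^2\partial_t\log k\to\partial_\tau\Psi(0,0),\qquad \varepsilon_\nu^2\nabla_c^2\log k\to\nabla_\zeta^2\Psi(0,0).$$

*Proof. Construction of the limit.* Write $\varepsilon=\varepsilon_\nu$. Let $G$ be the free nilpotent group of step $r$, with left-invariant generators $X_1,\dots,X_m$ and Carnot–Carathéodory distance $\rho_G$. In exponential coordinates, a point $\zeta\in G$ is a Lie polynomial of degree at most $r$. Substitute $\varepsilon g_i$ for $X_i$ in this polynomial, and let $\Theta_\nu(\zeta)$ be the time-one flow of the resulting field from $x_\nu$.

By the Baker–Campbell–Hausdorff formula, $\Theta_\nu(\zeta\exp(aX_i))$ and $e^{a\varepsilon g_i}\Theta_\nu(\zeta)$ are at Riemannian distance $O(\varepsilon^{r+1})$, uniformly for bounded $\zeta$ and $a$. So (4) gives
$$\rho\big(\Theta_\nu(\zeta\exp(aX_i)),\,e^{a\varepsilon g_i}\Theta_\nu(\zeta)\big)=o(\varepsilon).\tag{8}$$
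By Chow's theorem and dilation, every $\zeta$ is a product of a bounded number of factors $\exp(aX_i)$ with $|a|\le C\rho_G(0,\zeta)$. Consequently, locally uniformly,
$$\rho(\Theta_\nu(\zeta),\Theta_\nu(\zeta'))\le\varepsilon\big(C\rho_G(\zeta,\zeta')+o(1)\big).\tag{9}$$

Define
$$U_\nu^\alpha(\tau,\zeta)=\varepsilon^{|\alpha|}\,\frac{(Y^\alpha k_{t_\nu+\varepsilon^2\tau})(\Theta_\nu(\zeta),y_\nu)}{k_{t_\nu}(x_\nu,y_\nu)}.$$
On each region $|t-t_\nu|\le C\varepsilon^2$, $\rho(x,x_\nu)\le C\varepsilon$, we have $\varepsilon^2F_t(x,y_\nu)/t\to1$ uniformly. By Lemma A.2 and $\partial_tk=Lk$, the function $\log k$ has bounded oscillation there. The normalized derivatives of $k$ are then bounded and uniformly Lipschitz for the distance $|t-t'|/\varepsilon^2+\rho/\varepsilon$.

By (9) and the Arzelà–Ascoli argument, along a subsequence every $U_\nu^\alpha$ converges locally uniformly to a continuous function $U^\alpha$. Integrate along $g_i$ and in time, use (8), and pass to the limit. This gives
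$$X_iU^\alpha=U^{i\alpha},\qquad \partial_\tau U^\alpha=\sum_iU^{\alpha ii},$$
because the first-order part of $L$ contributes $O(\varepsilon)$. Thus $U=U^\emptyset$ belongs to the class $\mathcal U$ of smooth positive functions on $\mathbb R\times G$ satisfying
$$\partial_\tau U=\sum_iX_i^2U,\qquad |X^\alpha U|\le C_\alpha U\quad\text{for all }\alpha.$$

*Vanishing of brackets.* The class $\mathcal U$ is invariant under left translations, time translations and positive multiples. Its members with $U(0,0)=1$ form a compact set in $C^\infty_{\rm loc}$. We show by downward induction that each layer $l\ge2$ of the Lie algebra annihilates $\mathcal U$.

Suppose this holds above layer $l$, and let $Z$ lie in layer $l$. Members of $\mathcal U$ descend to a quotient in which $Z$ is central, so $ZU$ solves the heat equation. Let $z$ be the supremum of $ZU/U$ over all points and all $U\in\mathcal U$. By invariance and compactness, it is attained at $(0,0)$ by some $U$ with $U(0,0)=1$.

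The nonnegative solution $zU-ZU$ vanishes at $(0,0)$. By Bony's maximum principle [20], its zeros propagate along the fields $X_i$, so it vanishes on $\{\tau=0\}$. Hence, for all $a\in\mathbb R$,
$$|za|=|\log U(0,\exp(aZ))|\le C\rho_G(0,\exp(aZ))\le C'|a|^{1/l}.$$
This forces $z=0$. The same argument applies to $-Z$, which completes the induction.

Our limit $U$ therefore descends to a positive solution of the Euclidean heat equation on $\mathbb R\times\mathbb R^m$. By Widder's representation [21], [22], on each half-space $\tau<\tau_0$ it equals $\int e^{v\cdot\zeta+|v|^2\tau}\lambda(dv)$ for a positive measure $\lambda$. Hence $\Psi=\log U$ is convex. ∎

### C. Proofs

**Proof of Proposition III.1.**

*From the kernel to the density.* Let $\langle\cdot\rangle$ denote the average against the probability measure $k_t(x,y)\mu(dy)/p_t(x)$. Jensen's inequality and (K1) give
$$(1-\eta)\langle q\rangle\le\log\langle e^{(1-\eta)q}\rangle\le\log\big(C_\eta t^{-N}/p_t\big).\tag{10}$$
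Put $f=C_0-\log(t^Np_t)$. By (10) with $\eta=1/2$ and (K0), we can fix $C_0$ so that, for small $t$,
$$f\ge c\rho(x,S)^2/t.\tag{11}$$
Differentiation under the integral gives
$$Lp/p=\langle Lk/k\rangle,\qquad \nabla_c^2\log p=\langle\nabla_c^2\log k\rangle+\operatorname{Cov}(\nabla_c\log k).$$
The covariance lies in the convex cone $\mathcal P$. Write $a=tLp/p$ and $H=\nabla_c^2\log p$. Then (K2), (K3) and (10) show that, for every $\eta>0$ and all sufficiently small $t$,
$$a\le(\Lambda+\eta)f+C_\eta,\qquad t\operatorname{dist}(H,\mathcal P)\le\eta f+C_\eta.\tag{12}$$

For each $\varepsilon\in(0,1)$ we also have, uniformly for small $t$,
$$\int p_t^\varepsilon\,dx\le C_\varepsilon.\tag{13}$$
Indeed, use $p_t^\varepsilon\le1+p_t$ where $\rho(x,S)\le1$. Elsewhere (11) gives $p_t\le Ce^{-c\rho(x,S)^2}$, and the volume grows at most polynomially.

*Two inequalities along trajectories.* Conditions (A1) and (A2) give $|\phi|\le C(t^{-1/2}+|\xi|)$. By (K0), the closed-loop field has linear growth on compact time intervals. Thus $x_T\mapsto x_t$ is a diffeomorphism for each $t>0$. Let $j$ be the logarithm of its Jacobian with respect to $dx$.

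Put $b=t|\xi|^2$ and $s=\log(T/t)$, and let a prime denote $d/ds$ along a trajectory. Equations (1) and (2), with (A3), give
$$f'=N+a+t\operatorname{div}g_0-t\,\xi\cdot\phi\le a-\sigma b+C.\tag{14}$$
Liouville's formula and (A2) give
$$j'=t\sum_{i,l}(\partial_{\xi_l}\phi_i)H_{il}+O(1+\sqrt b).$$
By (A1), the matrix $D_\xi\phi-\kappa I$ is bounded and has nonnegative inner product with every element of $\mathcal P$. Moreover, $t\operatorname{tr}H=a-b+O(\sqrt b)$. So (12) implies
$$j'\ge\kappa(a-b)-C\eta f-C\sqrt b-C_\eta,\tag{15}$$
where $C$ does not depend on $\eta$.

Fix $\beta\in(\Lambda(1-\sigma),1)$. Choose $\theta\in(0,\sigma)$ and $\beta_1$ with $\Lambda(1-\theta)<\beta_1<\beta$, and set $w=f-(\theta/\kappa)j$. For small $\eta$, and for $s$ beyond some $s_0$, equations (12), (14) and (15) give
$$w'\le(1-\theta)a-(\sigma-\theta)b+C\sqrt b+C\eta f+C_\eta\le\beta_1f+C.\tag{16}$$

*Averaging.* Take $x_T$ uniformly distributed in a ball. The change of variables formula and (13) give $\mathbb E[e^jp_t(x_t)^\varepsilon]\le C_\varepsilon$. Since $-\log p_t\le f+C$, Jensen's inequality yields
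$$\mathbb Ej\le\varepsilon\,\mathbb Ef+C_\varepsilon.$$
For small $\varepsilon$, it follows that $\beta_1\mathbb Ef\le\beta\,\mathbb Ew+C$. By (16) and Gronwall's inequality,
$$\mathbb Ef\le Ce^{\beta s}.\tag{17}$$

Equations (12) and (14) give $\sigma b\le-f'+Cf+C$. Since $f\ge0$, integration yields $\mathbb E\int_{s_0}^sb\le Ce^{\beta s}$. As $t|u_t|^2\le C(1+b)$, we obtain
$$\mathbb E\int_{t/2}^t|u_\tau|^2d\tau\le Ct^{-\beta},\qquad\text{hence}\qquad \mathbb E\int_{t/2}^t|u_\tau|\,d\tau\le Ct^{(1-\beta)/2}.$$
Summing over dyadic intervals shows that $\mathbb E\int_0^Tt^{-\gamma}|u_t|\,dt<\infty$ for $0<\gamma<(1-\beta)/2$.

Almost surely, then, $\int_0^t|u|=O(t^\gamma)$. Under either assumption on the system, this implies that $x_0$ exists and $\rho(x_t,x_0)=O(t^\gamma)$. By (11) and (17), $\mathbb E\rho(x_t,S)^2\le Ct^{1-\beta}$, so Fatou's lemma gives $x_0\in S$ almost surely. Finally, let $\beta$ decrease to $\Lambda(1-\sigma)$ along a sequence, and exhaust $M$ by balls. ∎

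**Proof of Proposition III.2.** Condition (K0) follows from Lemma A.2, and (K1) from (4) and (6). Note that $F=1+4q$.

*Proof of (K3), for $t\le T/2$.* If it fails for some $\eta$, there are points at which
$$t\operatorname{dist}(\nabla_c^2\log k,\mathcal P)>\eta q+\nu,\qquad \nu=1,2,\dots$$
The left side is at most $CF$ by Lemma A.2, so $F_\nu\to\infty$. Divide by $F_\nu$ and apply Lemma A.3. This gives $\operatorname{dist}(\nabla_\zeta^2\Psi(0,0),\mathcal P)\ge\eta/4$, which contradicts convexity.

*The Gaussian exponent.* Take the trace in (K3), and bound the first-order part of $L$ by Lemma A.2. For every $\eta>0$ we obtain
$$\partial_t\log k\ge|\nabla_c\log k|^2-(\eta F+C_\eta)/t.$$
Suppose $\rho^2\ge t$, and let $(z_\tau)_{0\le\tau\le t}$ be a constant-speed minimizing curve from $y$ to $x$. Completing the square gives
$$\frac d{d\tau}\log k_\tau(z_\tau,y)\ge-\Big(\frac14+\eta\Big)\frac{\rho^2}{t^2}-\frac{C_\eta}\tau.$$
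At $\tau=t^2/\rho^2$, (5) gives $k_\tau(z_\tau,y)\ge c/V_t(y)$. Integrate from there to $t$. The last term contributes $O_\eta(\log F)$. Together with (6), this proves that, uniformly for $t\le T/2$,
$$\log\big(V_t(y)k_t(x,y)\big)=-\rho^2/4t+o(F)\qquad\text{as }F\to\infty.\tag{18}$$

*Proof of (K2), for $t\le T/4$.* If it fails, we obtain as before a sequence with $F\to\infty$, whose blow-up satisfies $v:=\partial_\tau\Psi(0,0)>1/4$. We omit the index $\nu$.

Fix $\theta\in(0,c_1)$, and set
$$\Delta=c_1t/F,\qquad I=\lfloor\theta t/\Delta\rfloor,\qquad \psi(i)=\log(k_{t+i\Delta}/k_t).$$
Apply part 2 of Lemma A.1 at time $t^*=t+I\Delta$, and reverse the index. Since $(I-i)^2-i^2$ is affine in $i$, the sequence $\psi(i)+C_1i^2\Delta/t^*$ is within $\log2$ of a convex sequence on $0\le i\le I$. For $1\le i\le I$, it follows that
$$\frac{\psi(i)-2\log2}{i}\le\frac{\psi(I)+2\log2}{I}+C_1\theta.\tag{19}$$

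For fixed $i$, Lemma A.3 and convexity give $\psi(i)\to\Psi(c_1i,0)\ge vc_1i$. On the other hand, $I\sim\theta F/c_1$, so (18) and volume doubling give
$$\psi(I)\le\frac{\rho^2I\Delta}{4t^2}+o(F)\le\frac{c_1I}4+o(I).$$
The limit of (19) is therefore $vc_1-(2\log2)/i\le c_1/4+C_1\theta$. Letting $i\to\infty$ and $\theta\to0$ gives $v\le1/4$, a contradiction. ∎

**Proof of Theorem III.4.** After a rotation we may assume $v=e_1$. Write $x=(x^1,x^\perp)$ and set $c=\phi_1(\xi^*)/2$. Take $\mu=\mu_1\otimes\mu_\perp$, where $\mu_1$ is proportional to $e^c\delta_1+e^{-c}\delta_{-1}$. If $m>1$, let $\mu_\perp$ have a smooth compactly supported density that is positive at $0$ and has logarithmic gradient $(\xi^*)^\perp$ there. Then $\xi^\perp\to(\xi^*)^\perp$ as $(t,x^\perp)\to0$, and
$$\xi_1=\frac{\tanh(x^1/2t+c)-x^1}{2t}.$$
In the variable $z=(x^1+2ct)/4t^2$, we have
$$\xi_1=\frac{\tanh(2tz)}{2t}+c-2tz,\qquad 4t^2\dot z=\phi_1(\xi)-\phi_1(\xi^*)+8tz.$$
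In particular, $\xi_1\to z+c$ as $t\to0$, uniformly for bounded $z$.

Put $z^*=\xi_1^*-c$, and choose $h>0$ with
$$\phi_1(\xi^*+he_1)<\phi_1(\xi^*)<\phi_1(\xi^*-he_1).$$
Choose $r_0$ and $t_0$ small. Then, for $t\le t_0$ and $|x^\perp|\le r_0$, we have $\dot z<0$ at $z=z^*+h$ and $\dot z>0$ at $z=z^*-h$. Between these two faces, $|\dot x^\perp|\le C$. Decrease $t_0$ so that $Ct_0<r_0/2$.

Every trajectory with $|z-z^*|<h$ and $|x^\perp|<r_0/2$ at time $t_0$ now remains between the faces. Hence $x_t^1\to0$, whereas $S\subset\{|x^1|=1\}$. The closed loop has linear growth on $[t_0,T]$, so its flow there is a diffeomorphism. The corresponding initial states thus form a nonempty open set. ∎

**Proof of Theorem III.5.** Let $W_t=\int_0^te^{-A\tau}BB^\top e^{-A^\top\tau}d\tau$ and $z=x-e^{-At}y$. Then
$$k_t=(4\pi)^{-d/2}(\det W_t)^{-1/2}e^{-q},\qquad q=\tfrac14z^\top W_t^{-1}z.$$

For $v\in\mathbb R^d$, let $h_v(\tau)$ be the Taylor polynomial of degree $n-1$ of $B^\top e^{-A^\top\tau}v$. The rank condition and the equivalence of norms on polynomials give, for small $t$,
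$$\frac1t\int_0^t|h_v|^2\ge c\,t^{2n-2}|v|^2.$$
The Taylor remainder is $O(t^n|v|)$, so $v^\top W_tv=(1+O(t))\int_0^t|h_v|^2$, uniformly in $v$. In particular, $ct^{2n-1}I\preceq W_t\preceq CtI$. Since $S$ is compact, (K0) and (K1) follow.

Expansion in Legendre polynomials and the Cauchy–Schwarz inequality give
$$|B^\top v|^2=|h_v(0)|^2\le\frac1t\sum_{i=0}^{n-1}(2i+1)\int_0^t|h_v|^2=\frac{n^2}t\int_0^t|h_v|^2.$$
Hence $t\|B^\top W_t^{-1}B\|\le n^2+O(t)$. Now $\nabla_c^2\log k=-\frac12B^\top W_t^{-1}B$, which proves (K3). This matrix has nonpositive trace, so
$$tLk/k\le t|\nabla_c\log k|^2\le t\|B^\top W_t^{-1}B\|\,q\le(n^2+O(t))\,q.$$
Thus (K2) holds with $\Lambda=n^2$, and Proposition III.1 applies. ∎

**Proof of Theorem III.6.** Write the two chains as $y^{(n)}=u$ with $y,u\in\mathbb C$, where derivatives are in physical time. Multiplication by $K\in\mathbb C$ is a real $2\times2$ matrix with symmetric part $(\operatorname{Re}K)I$. By scaling, the score $-\frac12B^\top W_t^{-1}x$ has the form $\sum_{i<n}c_it^{i-n}y^{(i)}$ with real constants $c_i$.

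The closed loop is therefore an Euler equation. The function $y=t^{\lambda+n-1}$ solves it exactly when $\lambda$ is a root of a monic polynomial of degree $n$ that is affine in $K$. For $K=0$, the solutions are spanned by $1,\dots,t^{n-1}$. For $K=2$, they are the minimum-energy trajectories to the origin, spanned by $t^n,\dots,t^{2n-1}$. The polynomial is thus
$$\Big(1-\frac K2\Big)\Pi_0+\frac K2\Pi_1,\qquad \Pi_0=\prod_{i=0}^{n-1}(\lambda+i),\qquad \Pi_1=\prod_{i=1}^n(\lambda-i).\tag{20}$$

With $z=\lambda-\frac12$, we have $\Pi_0+\Pi_1=2z^n(1+O(z^{-2}))$ and $\Pi_0-\Pi_1=n^2z^{n-1}(1+O(z^{-2}))$. A prescribed $\lambda$ of large modulus is therefore a root for the gain
$$K=1+\frac{\Pi_0+\Pi_1}{\Pi_0-\Pi_1}=1+\frac{2\lambda-1}{n^2}+O(|\lambda|^{-1}).$$
Take $\lambda=\gamma+\mathrm i\omega$. As $\omega\to\infty$,
$$\operatorname{Re}K\to1+(2\gamma-1)/n^2>\sigma.$$
Fix a large $\omega$. The corresponding solution has $|y^{(n-1)}|=ct^\gamma$ with $c>0$. The initial states for which $x_t=o(t^\gamma)$ therefore form a proper linear subspace, which has measure zero. ∎

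**Proof of Corollary III.7.** Sufficiency follows from Theorems III.3 and III.5.

For necessity in part 1, suppose $v^\top Kv\le0$ for a unit vector $v$. A negative value is covered by Theorem III.4. If the value is zero, take a flat $m$-torus with a constant orthonormal frame in which $v$ is the first coordinate direction. Let $\mu$ be uniform on $\{x^1=0\}$. The score is parallel to $v$, so $\dot x^1=0$, and almost every state misses $S$.

For necessity in part 2, suppose $K_0=v^\top Kv<1$ for a unit vector $v$. Take a chain $(A,b)$ of $n$ integrators and set $B=bv^\top$. The closed loop is that of the scalar gain $K_0$. The roots of (20) sum to $\frac12(K_0n^2-n(n-1))$, which is negative for large $n$. Hence some root has negative real part, and some real solution is not $o(t^{n-1})$. But $x_t\to0$ forces $y=o(t^{n-1})$. The states that reach the origin therefore form a proper subspace. ∎
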